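# Approximate truthfulness without expectations for combinatorial auctions using value queries

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note asks how much welfare is lost when a combinatorial auction must be approximately truthful for every outcome of its coins. There are $m$ items and $n$ bidders, and bidder $i$ has a private monotone valuation $v_i$ with $v_i(\emptyset)=0$. A value query returns $v_i(S)$ for one set $S$. A mechanism has *ratio* $\rho$ if its expected welfare under truthful reports is always at least $\rho$ times the optimum.

Dughmi, Roughgarden, Vondrák and Yan [DRVY11] obtain ratio $1-1/e-\epsilon$ with polynomially many value queries when the valuations are *weighted matroid rank sums* (WMRS), that is, nonnegative combinations of matroid rank functions. Their mechanism relaxes truthfulness twice. Honesty earns only a $1-\epsilon$ fraction of the best attainable utility, and it does so only in expectation. Does the first relaxation make the second unnecessary, at least if we tolerate a large utility error? We keep their notion of relative error and remove the expectation.

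**Definition 1.1.** Let $\alpha\in(0,1]$. A deterministic mechanism with allocation rule $\mathcal A$ and nonnegative payments $p$ is *$\alpha$-truthful* if for all $i,v_i,v_i',v_{-i}$,
$$v_i(\mathcal A(v_i,v_{-i}))-p_i(v_i,v_{-i})\ \ge\ \alpha\max\{0,\ v_i(\mathcal A(v'_i,v_{-i}))-p_i(v'_i,v_{-i})\}.$$
A randomized mechanism is *universally $\alpha$-truthful* if it is $\alpha$-truthful for every fixing of its coins.

The definition includes individual rationality and forbids subsidies, which would dilute any relative error. We determine the polynomial loss in welfare up to a constant factor in the exponent. Write
$$N=\min\{m,n\},\qquad \gamma(\alpha)=\frac{\alpha}{\ln(2/\alpha)}.$$
In the next three theorems, $C$, $c>0$ and the hidden constants are absolute.

**Theorem 1.2.** *For every rational $\alpha\in(0,1]$, there is a universally $\alpha$-truthful mechanism for monotone submodular valuations that runs in polynomial time in the value oracle model and has ratio $\Omega\big(N^{-C\gamma(\alpha)}/\log^2(2m)\big)$.*

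**Theorem 1.3.** *For every $\alpha\in(0,1]$, every universally $\alpha$-truthful mechanism for WMRS valuations that makes at most $2^{\sqrt N}$ value queries has ratio $O\big(N^{-c\gamma(\alpha)}\big)$.*

So the expectation in [DRVY11] cannot be removed, even if honesty need only earn one percent of the best utility. Both theorems allow $\alpha$ to depend on $m$. For $m=n$, they show that ratio $1/\mathrm{polylog}(m)$ is attainable in polynomial time exactly when $\alpha=O((\log\log m)^2/\log m)$.

The same exponent appears without oracles. An *explicit coverage valuation* lists points with nonnegative rational weights and the points covered by each item. The value of a bundle is the weight it covers. For these valuations, Dughmi, Roughgarden and Yan [DRY11] give a truthful-in-expectation mechanism with ratio $1-1/e$ in expected polynomial time.

**Theorem 1.4.** *Fix $\alpha\in(0,1]$. Unless $NP=RP$, no universally $\alpha$-truthful mechanism for explicit coverage valuations runs in expected polynomial time and has ratio $m^{-c\gamma(\alpha)}$ for all large $m=n$.*

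The valuations behind Theorem 1.3 also show that the factor $1-1/e$ in [DRVY11] is unconditionally optimal. This was known for general submodular valuations [MSV08]. For WMRS valuations we know of only the bound of [KLMM08], which assumes $P\ne NP$.

**Theorem 1.5.** *For every $\epsilon>0$ there is an $n$ such that any randomized algorithm with ratio $1-1/e+\epsilon$ for $n$ WMRS bidders needs $2^{\Omega_\epsilon(m)}$ value queries.*

The closest earlier results are the following. Dobzinski [Dob11] ruled out ratio $m^{-1/2+\epsilon}$ with polynomially many value queries, for submodular bidders and $\alpha=1$. Theorem 1.2 shows that this barrier disappears for small constant $\alpha$. Dughmi and Vondrák [DuV11] proved a polynomial loss for general submodular valuations that holds even in expectation, but only for $\alpha$ sufficiently close to $1$. For universally truthful mechanisms on WMRS or coverage valuations, they list no hardness beyond $1-1/e$. Dobzinski and Vondrák [DoV12] proved computational versions of both results for specially designed valuations, and asked about coverage. Our lower bounds use Dobzinski's approach through menus and Dughmi and Vondrák's amplification along nested random sets.

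On the positive side, Cai, Thomas and Weinberg [CTW20] obtain ratio $1/O((\log\log m)^3)$ under a different relaxation, implementation in advised strategies. They post linear prices, under which the best utility is NP-hard to approximate [FJ14]. We avoid this obstacle by making prices slightly superlinear.

Our constants $c$ and $C$ do not match, and we do not determine the exact exponent for any fixed $\alpha$.

## 2 A Universally Approximately Truthful Mechanism

Here we prove Theorem 1.2. A second-price auction for the bundle of all items is truthful and has ratio $1/N$. This settles the cases $\alpha>1/5$ and $m=1$, so assume $\alpha\le1/5$ and $m\ge2$. Define
$$\beta=\frac{\ln(1/(1-2\alpha))}{\ln(1/(3\alpha))},\qquad h(s)=(1-2\alpha)^{-\lfloor\log_{1/(3\alpha)}s\rfloor}\quad(s\ge1).$$
Then $\beta\le1$ and $\beta=O(\gamma(\alpha))$. The function $h$ is nondecreasing and satisfies
$$s^\beta/2\le h(s)\le s^\beta,\qquad h(s)\le(1-2\alpha)h(k)\ \text{ whenever } s\le3\alpha k.$$
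Let $J=\lceil\log_2m\rceil$. The outline of the mechanism is the random-sampling fixed-price auction of [DNS06, Dob07].

**Superlinear Price Mechanism.**

1. With probability $1/2$, sell all items as one bundle in a second-price auction and stop.
2. Otherwise, put each bidder in a sample independently with probability $1/2$. Sampled bidders receive nothing and pay nothing. Let $W$ be their largest value for $[m]$, or $0$ if there are none.
3. Choose $t$ uniformly from $\{0,\dots,2J+1\}$ and set $\lambda=2^{-t}W$. A bundle of $s\ge1$ items costs $\lambda s\,h(s)$, and the empty bundle is free.
4. Visit the other bidders in a fixed order. For each, order the unsold items greedily by marginal value, and sell him the most profitable prefix, which may be empty.

### 2.1 The analysis

**Lemma 2.1.** *Suppose a bidder with a monotone submodular valuation $v$ could buy an available bundle $B$ at profit $y\,v(B)>0$. Then his utility $u$ in Step 4 is at least $\max\{\alpha,y/2\}\cdot y\,v(B)$.*

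*Proof.* Let $k=|B|$, so that $B$ costs $(1-y)v(B)$. For $1\le s\le k$, the greedy prefix of length $s$ has value at least $(1-(1-1/k)^s)v(B)$ [NWF78]. This is at least $\frac sk(1-\frac{s-1}{2k})v(B)$. Hence
$$u\ \ge\ \frac sk\left(1-\frac{s-1}{2k}-(1-y)\frac{h(s)}{h(k)}\right)v(B).$$
Taking $s=\lceil yk\rceil$ gives $u\ge y^2v(B)/2$.

It remains to show $u\ge\alpha y\,v(B)$ when $y<2\alpha$. If $k\le1/\alpha$, take $s=1$ to get $u\ge y\,v(B)/k$. Otherwise take $s=\lceil2\alpha k\rceil\le3\alpha k$. The bracket is then at least $1-\alpha-(1-2\alpha)=\alpha$, so $u\ge2\alpha^2v(B)\ge\alpha y\,v(B)$. ∎

Once the coins are fixed, a bidder in Step 4 influences neither $\lambda$ nor the items available to him. Lemma 2.1 therefore shows that the mechanism is universally $\alpha$-truthful.

**Lemma 2.2.** *The expected welfare is $\Omega(N^{-\beta}J^{-2})\cdot OPT$.*

*Proof.* Say bidder $1$ has the largest value $V$ for $[m]$. If $V\ge OPT/4$, then Step 1 suffices, so assume $V<OPT/4$.

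Fix an optimal allocation $(O_i)$. Order each $O_i$, and let the *weight* of an item be its marginal value in that order. The weights sum to $OPT$ and each is at most $V$. By submodularity, each subset of $O_i$ is worth at least its weight to bidder $i$.

Discard $O_1$ and all items of weight at most $V/m$. Weight at least $OPT/2$ remains. So for some $\omega\in\{V/2,\dots,V/2^J\}$, the set $Q$ of remaining items with weight in $(\omega,2\omega]$ satisfies $\omega|Q|\ge OPT/(4J)$.

With probability $\Omega(1/J)$, we pass Step 1, bidder $1$ is sampled, and $\omega/4<\lambda|Q|^\beta\le\omega/2$. Condition on this event, and let $Z$ be the number of items sold. Welfare is the sum of utilities and revenue, all of which are nonnegative.

Suppose first that $\mathbf E[Z]\le|Q|/4$. For an unsampled bidder $i$, let $B_i$ consist of the items of $Q\cap O_i$ that are never sold. This bundle was available to him, is worth at least $\omega|B_i|$, and costs at most $\omega|B_i|/2$. By Lemma 2.1, his utility is at least $\omega|B_i|/8$. Since $\mathbf E\sum_i|B_i|\ge|Q|/2-\mathbf E[Z]$, the expected total utility is at least $\omega|Q|/32$.

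Suppose instead that $\mathbf E[Z]>|Q|/4$. At most $N$ bidders buy anything, so by convexity the revenue is at least $\frac\lambda2Z^{1+\beta}N^{-\beta}$. By Jensen's inequality, its expectation is at least $\omega|Q|N^{-\beta}/128$. ∎

Theorem 1.2 follows.

## 3 From Approximate Truthfulness to Falling Prices

This section contains the part common to Theorems 1.3 and 1.4. The idea is that an efficient $\alpha$-truthful mechanism must offer a bidder lower and lower prices per item, until bidders with low values can afford too much.

Fix a universally $\alpha$-truthful mechanism, for either class of valuations. Adding worthless items or bidders with zero valuations changes nothing, so we take $m=n=N$, larger than a suitable absolute constant. Decreasing $\alpha$ by a factor of at most two, we assume that $1/\alpha$ is an integer. We also assume $\alpha\ge m^{-0.1}$, since otherwise Theorem 1.3 is trivial. Put
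$$\delta=\alpha/144,\qquad\eta=\delta/2.$$
For a parameter $0<\theta\le\delta^4$ chosen later, put
$$\kappa=\frac{\delta}{10\ln(1/\theta)},\qquad L=\left\lfloor\frac{\ln m}{10\ln(1/\theta)}\right\rfloor,\qquad\tau=\theta^L,\qquad\pi_j=(1-\delta)^j.$$
Note that $\tau\ge m^{-0.1}$ and $\pi_L\le2m^{-\kappa}$. A *$\theta$-random subset* keeps each element independently with probability $\theta$.

Let $\mathcal D$ be the following distribution over additive valuations. With probability $1/(\tau m)$ the bidder is *keen*: his valuation is $|S\cap T|$ for a $\tau$-random set $T\subseteq[m]$. Otherwise he is *flat*: his valuation is $2\pi_L|S|$.

Draw the coins of the mechanism, a uniform bidder $i$, and valuations $v_{-i}$ independently from $\mathcal D$. For $A\subseteq[m]$, let $P(A)$ be the infimum of the payments of bidder $i$ over all reports that win him a superset of $A$, with $\inf\emptyset=\infty$. By Definition 1.1, if he truthfully reports $v$, receives $S$ and pays $p$, then
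$$v(S)-p\ \ge\ \alpha\,(v(A)-P(A))\qquad\text{for every }A.\tag{1}$$

Independently, let $T_L=[m]$, and for $j<L$ let $T_j$ be a $\theta$-random subset of $T_{j+1}$. Define the events
$$G_j:\quad\text{some }A\subseteq T_j\text{ has }\ |A|\ge\theta^jm^{3/4}\ \text{ and }\ P(A)\le\pi_j|A|.$$
Every such $A$ has at least $m^{0.65}$ items.

**Lemma 3.1.** *If $\Pr[G_j\setminus G_{j+1}]\le1/m$ for every $j<L$, then the ratio of the mechanism is $O(m^{-\kappa})$.*

*Proof.* Draw all valuations from $\mathcal D$. Each bidder is keen on a given item with probability $1/m$, so $\mathbf E[OPT]\ge m/2$.

Suppose $G_L$ holds with witness $A$, and bidder $i$ is flat. By (1), his bundle satisfies $2\pi_L|S|\ge\alpha\pi_L|A|$, so $|S|\ge m^{0.55}/2$. He is flat with probability at least $1/2$, independently of $G_L$. But a uniformly random bidder receives at most one item in expectation. Hence $\Pr[G_L]\le4m^{-0.55}$, and
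$$\Pr[G_0]\le\Pr[G_L]+L/m=O(m^{-0.55}).$$

Now suppose bidder $i$ is keen. We may take his set to be $T_0$. If he receives $S$, individual rationality gives $P(S\cap T_0)\le|S\cap T_0|$. So his value is below $m^{3/4}$ unless $G_0$ holds, and its expectation is $O(m^{3/4})$.

The expected number of keen bidders is $1/\tau\le m^{0.1}$. Flat bidders contribute at most $2\pi_Lm$ in total. The expected welfare is thus at most $2\pi_Lm+O(m^{0.85})=O(m^{1-\kappa})$. ∎

To pass from $G_j$ to $G_{j+1}$, we use a valuation that is nearly additive on a cheap set, but has diminishing returns on any bundle the mechanism can find. Given a valuation $w$, a level $j<L$ and an integer $\ell$, call a bundle $S$ *ordinary* if $s=|S\cap T_{j+1}|$ satisfies
$$w(S)\le s,\qquad\text{and}\qquad w(S)\le(1-3\delta)s\ \text{ if }s>\alpha\ell/3.$$

**Lemma 3.2.** *Let $\ell\ge\theta^jm^{3/4}$, and let $w$ be a valuation in the mechanism's class. Suppose some set $A$ has $P(A)\le\pi_j\ell$ and $w(A)\ge(1-\eta)\ell$. If bidder $i$ receives an ordinary bundle on reporting $(1+2\delta)\pi_jw$, then $G_{j+1}$ holds.*

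*Proof.* Let $S$ be his bundle, $p$ his payment, and $s=|S\cap T_{j+1}|$. Since $(1+2\delta)(1-\eta)\ge1+\delta$, inequality (1) gives
$$0\le p\le\pi_j\big((1+2\delta)w(S)-\alpha\delta\ell\big).$$
As $w(S)\le s$, it follows that $s\ge\alpha\delta\ell/2\ge\theta\ell$.

If $s\le\alpha\ell/3$, then $p\le\pi_j(1+2\delta-3\delta)s=\pi_{j+1}s$. Otherwise $p\le\pi_j(1+2\delta)(1-3\delta)s\le\pi_{j+1}s$. In both cases $S\cap T_{j+1}$ witnesses $G_{j+1}$. ∎

This lemma is where we need the coins to be fixed. The valuation $w$ can then be matched to a single bundle on the menu, whereas truthfulness in expectation only compares lotteries.

## 4 Hardness in the Value Oracle Model

We first hide a set inside a WMRS valuation. The construction starts from the hard function of Nemhauser and Wolsey [NW78]. We write it in terms of matroids, and add a correction so that large queries reveal nothing.

**Lemma 4.1.** *Let $\eta\in(0,1)$, let $\ell\ge2$ be an integer, and put $q=1-1/\ell$ and $\Phi(s)=\ell(1-q^s)$. There is a nondecreasing concave function $g$ on the nonnegative integers, with $g(0)=0$ and $g(s)\le\Phi(s)+\eta s$, that has the following property. For all $A\subseteq T\subseteq[m]$ with $|A|=\ell$, there is a WMRS valuation $f$ with $f(A)\ge\ell$ and*
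$$f(S)=g(|S\cap T|)\qquad\text{whenever }\ |S\cap A|\le\eta\ell/4\ \text{ or }\ |S\cap T|\ge8\ell/\eta.$$

*Proof.* Let $d=\lfloor\eta\ell/4\rfloor$ and $K=\lceil6\ell/\eta\rceil$. We have $\Phi(s)=\sum_{z=0}^{s-1}q^z$. Define
$$\Psi(s)=\sum_{z=0}^{s-1}q^{\max\{z,K\}},\qquad g(s)=q^{-d}\Phi(s)+(q^{-\ell}-q^{-d})\Psi(s).$$
Both $\Phi$ and $\Psi$ are nondecreasing and concave, and vanish at $0$. The upper bound on $g$ follows from $q^{-d}\le1+\eta/2$, $q^{-\ell}\le4$, $\Phi(s)\le s$ and $\Psi(s)\le q^Ks\le\eta s/6$.

Write $a=|S\cap A|$ and $b=|S\cap(T\setminus A)|$. Put $c_t=q^{-t}/\ell$ and $r_t(S)=b+\min\{a,t\}$, and define
$$f(S)=\big(\ell-(\ell-a)q^b\big)+\sum_{t=1}^dc_t\Phi(r_t(S))+\sum_{t=d+1}^\ell c_t\Psi(r_t(S)).$$

We check that $f$ is a WMRS. Place the items of $A$ in $\ell$ distinct bins, and place each item of $T\setminus A$ in one of these bins uniformly and independently. The first term is the expected number of bins met by $S$, so it is an average of partition matroid ranks. It also gives $f(A)\ge\ell$.

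Each $r_t$ is a matroid rank function. A nondecreasing concave function of a rank function $r$ that vanishes at $0$ is a nonnegative combination of the truncations $\min\{r,k\}$, which are again rank functions. This accounts for the other terms.

The sum $\sum_{t=1}^Dc_t$ telescopes to $q^{-D}-1$. For $0\le a\le D$, this gives
$$(\ell-a)+\sum_{t=1}^Dq^{\min\{a,t\}-t}=\ell+\sum_{t=1}^{D-a}q^{-t}=\ell q^{a-D}.$$
Substituting $\Phi(s)=\ell(1-q^s)$, we obtain
$$\big(\ell-(\ell-a)q^b\big)+\sum_{t=1}^Dc_t\Phi(r_t(S))=q^{-D}\Phi(a+b)\qquad(a\le D).\tag{2}$$

If $a\le d$, apply (2) with $D=d$. Since $r_t(S)=a+b$ for $t>d$, we get $f(S)=g(a+b)$.

If $a+b\ge8\ell/\eta$, then $b\ge K$. On $[K,\infty)$ the difference $\Phi-\Psi$ is a constant $\Delta$. So (2) with $D=\ell$ gives
$$f(S)=q^{-\ell}\Phi(a+b)-(q^{-\ell}-q^{-d})\Delta=g(a+b).\qquad∎$$

We use the Chernoff bound in the form $\Pr[X\ge x]\le2^{-x}$ for $x\ge6\,\mathbf E[X]$. It holds for binomial variables, and by [Hoe63] also for hypergeometric ones.

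*Proof of Theorem 1.3.* Take $\theta=\delta^4$, so that $\kappa=\Omega(\gamma(\alpha))$. We verify the hypothesis of Lemma 3.1. Fix $j<L$, and condition on the coins, $i$, $v_{-i}$ and $T=T_{j+1}$.

For each integer $\ell\in[m^{0.65},m]$, let $g_\ell$ be the function from Lemma 4.1. Run the mechanism with bidder $i$ reporting the WMRS valuation
$$S\mapsto\frac{(1+2\delta)\pi_j}{1+\eta}\,g_\ell(|S\cap T|).$$
Let $\mathcal Q_\ell$ consist of the sets on which he is queried, together with the bundle he receives. These families do not depend on $T_j$.

If $S\in\mathcal Q_\ell$ and $|S\cap T|<8\ell/\eta$, then $|S\cap T_j|$ is binomial with mean at most $8\theta\ell/\eta\le\eta\ell/24$. A union bound shows that, except with probability
$$m\,(2^{\sqrt m}+1)\,2^{-\eta m^{0.65}/4}\le1/m,$$
every such $S$, for every $\ell$, has $|S\cap T_j|\le\eta\ell/4$. Here we used $\eta\ge m^{-0.1}/288$.

Assume that this is the case, and that $G_j$ holds with witness $A$. Let $\ell=|A|$, take $f$ from Lemma 4.1, and put $w=f/(1+\eta)$. Then $w(A)\ge(1-\eta)\ell$. Since $A\subseteq T_j$, we have $f(S)=g_\ell(|S\cap T|)$ for all $S\in\mathcal Q_\ell$. So the report $(1+2\delta)\pi_jw$ produces the same run as above. The resulting bundle $S$ has $w(S)=g_\ell(s)/(1+\eta)$, where $s=|S\cap T|$.

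This bundle is ordinary. First, $g_\ell(s)\le(1+\eta)s$. Second, if $s>\alpha\ell/3$, then at least $s/3$ of the terms of $\Phi(s)=\sum_{z<s}q^z$ have $z\ge s/2$. Each of those is at most $e^{-\alpha/6}\le1-\alpha/7$. Hence
$$g_\ell(s)\le(1-\alpha/21+\eta)s\le(1-3\delta)s.$$
Lemma 3.2 now yields $G_{j+1}$. Thus $\Pr[G_j\setminus G_{j+1}]\le1/m$, as required. ∎

*Proof of Theorem 1.5.* Assume $\epsilon<1$. Apply Lemma 4.1 with $\eta=\epsilon/2$, and let $n=\lceil192/\eta^2\rceil$ and $m=n\ell$. (For other $m$, add worthless items.) Partition the items uniformly at random into sets $A_1,\dots,A_n$ of size $\ell$. Give bidder $i$ the valuation $f$ for $A=A_i$ and $T=[m]$. Then $OPT\ge m$.

Fix the coins of an algorithm that makes at most $2^{\eta\ell/8}$ queries, and run it with every valuation equal to $g(|S|)$. For a fixed $S$ with $|S|<8\ell/\eta$, the variable $|S\cap A_i|$ is hypergeometric with mean at most $\eta\ell/24$. So with probability $1-o(1)$ as $\ell\to\infty$, the true valuations agree with $g(|S|)$ on every queried or allocated set. In that case, by concavity of $\Phi$, the welfare is
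$$\sum_ig(|S_i|)\le n\Phi(\ell)+\eta m=(1-1/e+\eta+o(1))\,m.\qquad∎$$

## 5 NP-hardness for Coverage Valuations

To prove Theorem 1.4, we replace the hidden set by a solution of a hard problem. We know neither the solution nor the cheap bundles, so we must line them up blindly. The next lemma shows that a random labelling of the items does this.

The lemma is a relative of the spread lemma [ALWZ21] and its rainbow version [BFM24]. Its proof combines a second moment argument, as in [MNSZ22], with concentration, as in [Fri90]. We use Talagrand's inequality in the following form [AS08, Theorem 7.7.1]. Let $Z$ be a function of independent variables that changes by at most $1$ when one variable changes. Suppose that, whenever $Z\ge s$, some $s$ of the variables certify this. Then
$$\Pr[Z\le\ell-t\sqrt\ell]\cdot\Pr[Z\ge\ell]\le e^{-t^2/4}.$$

**Lemma 5.1.** *Let $\mathcal F$ be a family of $\ell$-subsets of $T$, and suppose a $\theta$-random subset of $T$ contains a member of $\mathcal F$ with probability $\mu>0$. Let $I\subseteq\Lambda$ be sets with $|I|=\ell$ and $|\Lambda|\le D\ell$, and let $\varphi:T\to\Lambda$ be uniformly random. If $\theta\le\eta^2/(8eD)$, then with probability at least $1-\mu^{-1}e^{-\eta^2\ell/8}$, some $A\in\mathcal F$ has $|\varphi(A)\cap I|\ge(1-\eta)\ell$.*

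*Proof.* Condition a $\theta$-random set $Y$ on containing a member of $\mathcal F$, and choose such a member by a fixed rule. Let $\nu$ be its distribution. For every $\ell$-set $B$ and every $z\ge1$,
$$\mathbf E_{A\sim\nu}\big[z^{|A\cap B|}\big]\le\mu^{-1}\mathbf E\big[z^{|Y\cap B|}\big]\le\mu^{-1}e^{\theta z\ell},$$
where the second expectation is unconditional.

Let $X$ be the $\nu$-measure of the sets that $\varphi$ maps bijectively onto $I$. Then $\mathbf E[X]=p$, where $p=\ell!/|\Lambda|^\ell$. Two $\ell$-sets with $u$ common elements are both mapped bijectively onto $I$ with probability
$$p^2\,\frac{|\Lambda|^u(\ell-u)!}{\ell!}\le p^2(eD)^u,$$
because $\ell!/(\ell-u)!\ge(\ell!)^{u/\ell}\ge(\ell/e)^u$. Taking $z=eD$ gives $\mathbf E[X^2]\le p^2\mu^{-1}e^{eD\theta\ell}$. By Cauchy–Schwarz, $\Pr[X>0]\ge\mu e^{-\eta^2\ell/8}$.

Now apply Talagrand's inequality to $Z=\max_{A\in\mathcal F}|\varphi(A)\cap I|$ with $t=\eta\sqrt\ell$, noting that $X>0$ implies $Z\ge\ell$. ∎

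A *label cover* instance consists of a biregular bipartite graph with sides $U,U'$, an alphabet $\Sigma$, and a map $\rho_e:\Sigma\to\Sigma$ for each edge $e$. A labelling of the vertices satisfies $e=(u,u')$ if $\rho_e$ sends the label of $u$ to that of $u'$. The *value* is the largest fraction of edges satisfied by one labelling. For every $\sigma\in(0,1/2)$, it is NP-hard to distinguish value $1$ from value at most $\sigma$, over a fixed alphabet of size $\sigma^{-O(1)}$ ([ALMSS98, Raz98]; see [Fei98] for the regular form).

Set $k=12/\alpha$ and $\sigma=1/(256k^8)$. The next lemma is Feige's partition-system reduction [Fei98]. We include a proof because we need $|\Sigma|$ to be polynomial in $1/\alpha$.

**Lemma 5.2.** *For fixed $\alpha$, one can construct in polynomial time, from a label cover instance, an explicit coverage function $F$ on $\Lambda=U\times\Sigma$ with the following properties.*

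1. *Every singleton has value at most $1$.*
2. *If the instance has value $1$, there is a set of $|U|$ elements of $\Lambda$ on whose subsets $F$ equals the cardinality.*
3. *If the instance has value at most $\sigma$, then every list of $s\ge2|U|/k$ elements of $\Lambda$, with repetitions allowed, has value at most $(1-\frac1{4k})s$.*

*Proof.* Choose a uniform vertex $u'\in U'$, independent uniform edges $e_1,\dots,e_k$ at $u'$, and a uniform function $x:\Sigma\to[k]$. The points are the outcomes of this experiment, each weighted by $|U|$ times its probability. Let $u_t$ be the endpoint of $e_t$ in $U$. By biregularity, $u_t$ is uniform. The element $(u,a)$ covers a point if $u_t=u$ and $x(\rho_{e_t}(a))=t$ for some $t$. A union bound gives Property 1.

Suppose a labelling $a(\cdot)$ satisfies every edge. Each point is covered by $(u_t,a(u_t))$ for $t=x(a(u'))$. So the $|U|$ elements $(u,a(u))$ cover total weight $|U|$. Property 2 then follows from Property 1 and subadditivity.

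For Property 3, put $\xi=s/|U|\ge2/k$ and $R=8k^2$. Let $n_u$ be the number of entries of the list with first coordinate $u$, and let $\Sigma_u$ be the set of their labels. By Markov's inequality, some $n_{u_t}$ exceeds $R$ with probability at most $k\xi/R=\xi/(8k)$.

Fix $t\ne t'$, and let $\zeta$ be the probability that $n_{u_t},n_{u_{t'}}\le R$ and that $\rho_{e_t}(\Sigma_{u_t})$ meets $\rho_{e_{t'}}(\Sigma_{u_{t'}})$. Label each $u\in U$ with a random member of $\Sigma_u$. Label each $u'\in U'$ by choosing a random edge $e=(u,u')$ and applying $\rho_e$ to a fresh random member of $\Sigma_u$. Use arbitrary labels when these sets are empty. In expectation this satisfies at least a $\zeta/R^2$ fraction of the edges, so $\zeta\le R^2\sigma$.

Consequently, the $k$ sets $\rho_{e_t}(\Sigma_{u_t})$ are pairwise disjoint except with probability
$$\frac{\xi}{8k}+k^2R^2\sigma\le\frac\xi{4k}.$$
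When they are disjoint, the point is uncovered with probability at least $(1-1/k)^{\sum_tn_{u_t}}$ over the choice of $x$. By Jensen's inequality, the covered fraction of the weight is at most
$$1-(1-1/k)^{k\xi}+\frac\xi{4k}\ \le\ \Big(1-\frac1{2k}\Big)\xi+\frac\xi{4k}.$$
The last step holds because $(1-(1-1/k)^{k\xi})/\xi$ decreases in $\xi$ and equals $1-\frac1{2k}$ at $\xi=2/k$. ∎

*Proof of Theorem 1.4.* Take $\theta=\delta^4/|\Sigma|$, so that again $\kappa=\Omega(\gamma(\alpha))$. Suppose the mechanism has ratio $m^{-\kappa/2}$ for all large $m$. By Lemma 3.1, for every large $m$ some level $j$ satisfies
$$\Pr[G_j\setminus G_{j+1}]>1/m.\tag{3}$$
Given a label cover instance, choose a sufficiently large $m\ge|U|^2$ of polynomial size, and run the following test.

1. Choose a level $j<L$ and an integer $\ell\in[m^{0.65},m]$ uniformly. Draw $i$, $v_{-i}$ and $T=T_{j+1}$ as in Section 3.
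2. Apply Lemma 5.2 to $\lceil\ell/|U|\rceil$ disjoint copies of the instance, obtaining $F$ on $\Lambda$. This union has the same value as the instance, and its left side has between $\ell$ and $2\ell$ vertices.
3. Choose $\varphi:T\to\Lambda$ uniformly, and let $w(S)=F(\varphi(S\cap T))$. This is an explicit coverage valuation.
4. Run the mechanism with bidder $i$ reporting $(1+2\delta)\pi_jw$. Accept if his bundle is not ordinary.

Suppose the instance has value at most $\sigma$. Since $\alpha\ell/3=2(2\ell)/k$ and $1/(4k)=3\delta$, Properties 1 and 3 make every bundle ordinary. So the test never accepts.

Suppose the instance has value $1$. With probability at least $1/m$, the chosen $j$ satisfies (3). Let $H$ consist of the mechanism's coins, $i$, $v_{-i}$ and $T_{j+1}$. Then $H$ determines whether $G_{j+1}$ holds. By (3), with probability at least $1/(2m)$ over $H$, the event $G_{j+1}$ fails and $\Pr[G_j\mid H]\ge1/(2m)$.

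For such an $H$ there is an $\ell\ge\theta^jm^{3/4}$ for which $T_j$ contains a member of
$$\mathcal F=\{A\subseteq T:\ |A|=\ell,\ P(A)\le\pi_j\ell\}$$
with conditional probability $\mu\ge1/(2m^2)$. The test picks this $\ell$ with probability at least $1/m$.

Let $I$ consist of $\ell$ elements of the set in Property 2, and apply Lemma 5.1 with $D=2|\Sigma|$. Its hypothesis holds because $\delta^2\le1/(64e)$. With probability at least $1/2$ over $\varphi$, some $A\in\mathcal F$ has $w(A)\ge(1-\eta)\ell$. Since $G_{j+1}$ fails, Lemma 3.2 shows that the bundle received is not ordinary. Altogether, the test accepts with probability at least $1/(4m^3)$.

Finally, the input in Step 4 has polynomial size and is independent of the mechanism's coins. Reject if the run exceeds $8m^3$ times the polynomial bound on its expected time. By Markov's inequality, the acceptance probability is still at least $1/(8m^3)$. Repeating the test polynomially many times solves an NP-hard problem with one-sided error, so $NP=RP$. ∎
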